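# Optimal network synchronizability: complementary graphs built from cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remove $dN/2$ edges from the complete graph on $N$ nodes, with $d$ fixed and $N\to\infty$. The best possible eigenratio is then governed by the least Laplacian spread of a graph of average degree $d$. For all sufficiently large $d$, this paper proves an Alon–Boppana bound for the spread, assuming neither regularity nor large girth. For $d=m(m+1)$ with $m$ large, and $N$ a multiple of $m+2$, the best eigenratio is $1-(2m+2\sqrt{m^2-1}+o(1))/N$. The complementary graph of every asymptotically optimal network is then a tree of cliques around almost all of its nodes. For every large integer $d$, and $N$ in an arithmetic progression, the corresponding constant is $4\sqrt d-2+O(d^{-1/2})$. In particular, complements of Ramanujan graphs of large degree are not optimal.

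## 1 Introduction

Let $N$ identical systems be coupled along the edges of a graph $G$ with Laplacian matrix $L$:
$$\dot x_i=F(x_i)-\varepsilon\sum_{j=1}^N L_{ij}\,\Theta(x_j),\qquad i=1,\dots,N .$$
Write $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$ for the eigenvalues of $L$. When the synchronized region is a bounded interval, the eigenratio $r(G)=\lambda_2/\lambda_N$ decides whether some coupling strength $\varepsilon$ stabilizes the synchronous state [1]. The basic design problem is to maximize $r(G)$ for given numbers of nodes and edges.

Duan, Liu and Chen [2] bounded $r(G)$ through subgraphs of $G$ and of its complementary graph $G^c$; see also [3, 4]. They stressed that good synchronizers have homogeneous degrees. Simulations of sparse networks led Donetti, Hurtado and Muñoz [5] to conjecture that optimal networks are also "entangled", with large girth, like Ramanujan graphs. Bounds comparing the eigenratio of sparse networks with that of Ramanujan graphs were obtained in [6, 7, 8].

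This paper treats the opposite case, in which $G^c$ is sparse. If $H=G^c$ has bounded average degree $d$, then $N(1-r(G))$ is asymptotic to the Laplacian spread
$$s(H)=\lambda_N(H)-\lambda_2(H).$$
For large $d$-regular graphs $H$, the cycle bounds of [2] give $s(H)\ge3$ and Goldberg's bound [9] gives $s(H)\ge 2\sqrt d-o(1)$. The closest earlier result is that of Ma, Tang, Wang and Zheng [8, Theorem 1.5(b)], which implies $s(H)\ge4\sqrt d-O(1)$ for such graphs. Ramanujan graphs have spread at least $4\sqrt{d-1}-o(1)$, by [10] and [8, Theorem 1.6]. The spectra of graphs assembled from cliques were studied by Feng and Li [11] and by Li and Solé [12]. Their lower bounds assume the clique structure, whereas here it is derived from optimality.

The following results are proved for $d$ above an absolute constant, as $N\to\infty$.

- Every graph of average degree $d$ has spread at least $4\sqrt d-2-O(d^{-1/2})-o(1)$. For integer $d$, this is attained up to the error terms when $N$ is a multiple of a number depending on $d$.
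- For $d=m(m+1)$ and $N$ a multiple of $m+2$, the least spread tends to exactly $2m+2\sqrt{m^2-1}$.
- In any sequence of graphs attaining this last value, almost every node has degree $d$, lies in exactly $m$ maximal cliques, each of size $m+2$, and lies on no short induced cycle other than triangles.

Section 2 collects the tools. Section 3 constructs the networks, and Section 4 proves the bound. Section 5 gives the optimal values and the structure of optimal networks.

All graphs are simple, and $d_v$ is the degree of $v$. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $N\to\infty$ with $d$ fixed, and "almost all" means all but $o(N)$. Throughout, $\mu=\sqrt d$.

## 2 Preliminaries

**Lemma 1** (see [2, 13]) For a graph $H$ on $N$ nodes, $\lambda_i(H^c)=N-\lambda_{N+2-i}(H)$ for $2\le i\le N$. Also $\frac{N-1}{N}\lambda_2(H)\le d_v\le\frac{N-1}{N}\lambda_N(H)$ for every node $v$.

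Hence, if $H=G^c$ has bounded average degree,
$$N(1-r(G))=\frac{N\,s(H)}{N-\lambda_2(H)}=(1+o(1))\,s(H).\tag{1}$$

The next two lemmas are used only in the construction. The first combines the existence and quadrature theorems of [14] with the inverse Cauchy transform inequality of [15].

**Lemma 2** [14, 15] Let $A_1,\dots,A_k$ be symmetric matrices of the same order, each with constant row sums, and let $T>0$. Suppose that $x_i$ exceeds all eigenvalues $\lambda$ of $A_i$ on $\mathbf 1^\perp$, and that the mean of $1/(x_i-\lambda)$ over these eigenvalues is at most $1/T$. Then there are permutation matrices $P_i$ such that the second largest eigenvalue of $\sum_iP_iA_iP_i^{\mathsf T}$ is at most $T+\sum_i(x_i-T)$.

**Lemma 3** Take a uniformly random $n$-lift of a fixed connected graph, and let $n\to\infty$.

(i) [16] With probability tending to 1, every new adjacency eigenvalue is at most the spectral radius of the universal covering tree plus $o(1)$.

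(ii) [17] The number of 4-cycles is asymptotically Poisson, so it is zero with probability bounded away from 0.

Both the construction and the bound lead to the function
$$\Psi_d(z)=z+\frac dz-1+2\sqrt{d-z}.$$
For large $d$ and $\mu/2\le z\le2\mu$, direct expansion gives
$$\Psi_d(z)=4\mu-2+\frac{(z-\mu)^2}{z}-\frac{z-\mu}{\mu}+O(1/\mu),\qquad \Psi_d''(z)\ge\frac1{5\mu}.\tag{2}$$
So $\Psi_d\ge4\mu-2-O(1/\mu)$ on this interval, and $\Psi_d(z)=4\mu-2+O(1/\mu)$ when $z=\mu+O(1)$. If $d=m(m+1)$, then
$$\Psi_d(m+1)=2m+2\sqrt{m^2-1},\qquad \Psi_d'(m+1)=\frac1{m+1}-\frac1{\sqrt{m^2-1}}=O(m^{-2}).\tag{3}$$

## 3 Graphs having cliques as subgraphs

**Theorem 1** (i) For every sufficiently large integer $d$ there is an $n_0(d)$ such that, as $N\to\infty$ through multiples of $n_0(d)$, there are $d$-regular graphs $H$ on $N$ nodes with
$$s(H)\le4\sqrt d-2+O(d^{-1/2})+o(1).$$

(ii) Let $d=m(m+1)$ with $m\ge2$. As $N\to\infty$ through multiples of $m+2$, there are $d$-regular graphs $H$ on $N$ nodes with
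$$s(H)\le2m+2\sqrt{m^2-1}+o(1).$$

**Proof** Let $k=\lfloor\sqrt d\rfloor$ and $\bar z=d/k$. Write $d=z_1+\dots+z_k$ with each $z_i\in\{\lfloor\bar z\rfloor,\lceil\bar z\rceil\}$, and let $n_0$ be the least common multiple of the numbers $z_i+1$. Put
$$\bar h=\sqrt{\bar z/(k-1)},\qquad T=(\bar z-\bar h)(1+\bar h)/\bar h .$$
Let $h(z)$ be the inverse of the increasing function $h\mapsto h+Th/(1+h)$, so that $h(\bar z)=\bar h$. Define
$$h_i=h(z_i),\qquad x_i=T+1+h_i=\frac{z_i(1+h_i)}{h_i},\qquad \Lambda=T+\sum_i(1+h_i).$$
One has
$$T+k(1+\bar h)=(\sqrt{\bar z}+\sqrt{k-1})^2=\Psi_d(\bar z).$$
In case (ii), all $z_i$ equal $m+1$, so $n_0=m+2$ and $\Lambda=\Psi_d(m+1)$. In case (i), $T=2\mu+O(1)$ and $h''=O(\mu^{-2})$ within distance 1 of $\bar z$. Hence $\Lambda=\Psi_d(\bar z)+O(1/\mu)$. By (2) and (3), it suffices to achieve $s(H)\le\Lambda+o(1)$.

Let $A_i$ be the block diagonal matrix of order $n_0$ whose blocks are all-one matrices of order $z_i+1$. On $\mathbf 1^\perp$, at most a fraction $1/(z_i+1)$ of its eigenvalues equal $z_i+1$, and the others are zero. Since $x_i-z_i-1=T/(1+h_i)>0$, the mean in Lemma 2 is at most
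$$\frac{x_i-z_i}{x_i(x_i-z_i-1)}=\frac1T .$$
Lemma 2 thus gives $k$ partitions of $n_0$ points, the $i$th into blocks of size $z_i+1$, whose point–block incidence matrix has second singular value at most $\sqrt\Lambda$. As $\Lambda<d+k$, the bipartite incidence graph is connected.

Root its universal covering tree at a point. For a block of type $i$ with parent $v$ and children $u$, the Cauchy–Schwarz inequality gives
$$\Big(f_v+\sum_uf_u\Big)^2\le(1+h_i)f_v^2+x_i\sum_uf_u^2 .$$
After summing over all blocks, each $f_v^2$ has coefficient at most $\Lambda$. So the tree has spectral radius at most $\sqrt\Lambda$.

By Lemma 3, for all large $n$ some $n$-lift has no 4-cycle and has an incidence matrix $Q$ with second singular value at most $\sqrt\Lambda+o(1)$. Join two points of the lift when they share a block. The resulting graph is simple and $d$-regular, and its Laplacian is $(d+k)I-QQ^{\mathsf T}$. Since $QQ^{\mathsf T}$ is positive semidefinite, the spread is at most $\Lambda+o(1)$. $\Box$

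**Example 1** Let $d=110$. Placing every node in ten cliques of size twelve gives a spread of at most $20+2\sqrt{99}\approx39.90$ in the limit. Ramanujan graphs of this degree have spread at least $4\sqrt{109}\approx41.76$ in the limit.

## 4 Applications of bipartite subgraphs

The lower bound comes from the bipartite subgraphs formed by the edges between consecutive distance layers around a root. Every error term will be bounded by a multiple of a single nonnegative quantity $S$, which also appears as a gain in the main inequality. This is what allows an exact constant.

### 4.1 A recursion on layered subgraphs

Let $H$ be connected, let $\beta=\lambda_N(H)$, and fix a root $o$. A neighbor of $v$ is a *parent* of $v$ if it is closer to $o$ than $v$ is, and a *child* if it is farther. Let $b(o,v)$ and $c(o,v)$ be the numbers of children and parents. Working inward from the farthest nodes, define
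$$R(o,v)=\sum_{w\text{ child of }v}\frac1{z(o,w)},\qquad z(o,v)=\beta-1-b(o,v)-R(o,v)\quad(v\ne o),\tag{4}$$
and put $z(o,o)=1$. For adjacent nodes $u,v$, let
$$\xi(u,v)=\beta-d_v-R(u,v).$$
If $u$ is a parent of $v$, let $g(o,u,v)$ count the neighbors of $v$ that are not children of $v$, not equal to $u$, and not adjacent to $u$.

**Lemma 4** The recursion is well defined, and the following statements hold.

(i) $0\le R(o,v)\le\beta-d_v$ and $1/\beta\le z(o,v)\le\beta$.

(ii) $\xi(u,v)\xi(v,u)\ge1$ and $\xi(u,v)\ge1/\beta$.

(iii) If $u$ is a parent of $v$, then $\beta-d_v-R(o,v)\ge\xi(u,v)+g(o,u,v)/\beta$.

**Proof** (i) Drop $o$ from the notation, and suppose that $z>0$ at all proper descendants of $v$. Define a vector $x$ supported on $v$ and its descendants. Set $x_v=1$, let the signs alternate from layer to layer, and let
$$x_w^2=z_w^{-2}\sum_{w'}x_{w'}^2,$$
where $w'$ runs over the parents of $w$ in the support. For each proper descendant $w$,
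$$\sum_{w'}(x_{w'}-x_w)^2\ge\sum_{w'}x_{w'}^2+(2z_w+1)x_w^2 .$$
Sum over $w$, and use the identity $\sum_{w\ne v}z_wx_w^2=\sum_wR_wx_w^2$. The parent–child edges in the support then contribute at least
$$\sum_w(b_w+R_w)x_w^2+\sum_{w\ne v}(z_w+1)x_w^2=b_v+R_v+\beta(\|x\|^2-1)$$
to $x^{\mathsf T}Lx$. The other $d_v-b_v$ edges at $v$ contribute 1 each. Together these edges contribute at least
$$\beta\|x\|^2-(\beta-d_v-R_v).\tag{5}$$
Hence $R_v\le\beta-d_v$.

If $v$ has a parent $u$, then $x_u=0$ and $(Lx)_u=-1$. So $x$ is not an eigenvector, and the inequality is strict. This gives $z_v>d_v-1-b_v\ge0$, which completes the induction. Finally, $1/z_v\le R_u\le\beta$.

(ii) Form $x$ at $v$ with root $u$, and form $x'$ at $u$ with root $v$. Their supports are disjoint and contain no common neighbor of $u$ and $v$. For $t,t'\ge0$, apply the count leading to (5) to the vector $tx-t'x'$. The edge $uv$ now contributes $(t+t')^2$, so
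$$t^2\xi(u,v)+t'^2\xi(v,u)\ge2tt'.$$
This proves the first claim. The second follows because $\xi(v,u)\le\beta$.

(iii) At $v$ and at each of its descendants, every child for the root $o$ is also a child for the root $u$. By inward induction, $z(u,w)\le z(o,w)$ at these nodes. For the root $u$, the node $v$ has exactly $g(o,u,v)$ further children, and each adds at least $1/\beta$ to $R(u,v)$. $\Box$

### 4.2 Averaging over the roots

In the rest of this section, $d$ is a sufficiently large real number. The graph $H$ runs through a sequence with $N\to\infty$, average degree tending to $d$, and $s(H)\to s\le4\mu$.

Pass to subsequences so that all bounded quantities under discussion converge. The symbols $\alpha=\lambda_2(H)$ and $\beta=\lambda_N(H)$, and the averages below, also denote their limits. Terms $o(1)$ are omitted from relations between limits. By Lemma 1,
$$d-4\mu\le\alpha\le\beta\le d+4\mu .$$
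So $H$ is eventually connected, with degrees at most $\Delta=2d$.

Let $n_i$ be the limit of the average number of nodes at distance $i$ from a node. Then $1\le n_i\le\Delta^i$. Put $\rho=\limsup_i n_i^{1/i}$.

The following weights are a discrete form of Patterson's device [18]. Given $\epsilon>0$, start from $\phi_0=1$ and let
$$\frac{\phi_i}{\phi_{i+1}}=\begin{cases}\rho/(1+\epsilon),&i<I,\\ \rho(1+\epsilon),&I\le i<J,\\ 4\Delta^2,&i\ge J.\end{cases}$$
By the definition of $\rho$, one can choose $I$ with $n_I\phi_I\ge1/\epsilon$, and then $J>I$ with $n_J\phi_J\le1$. Then $\sum_{i\ge J}n_i\phi_i\le2$, and $\sum_i\Delta^i\sqrt{\phi_i}$ is finite.

Write $\phi_o(v)=\phi_{\operatorname{dist}(o,v)}$, and rescale so that $\sum_{o,v}\phi_o(v)=N$. Let $\mathbb P$ give probability $\phi_o(v)/N$ to the pair $(o,v)$. If $\epsilon\to0$ slowly enough along the sequence, then:

- $\phi_0=o(1)$, and $1\le\operatorname{dist}(o,v)<J$ with probability $1-o(1)$;
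- all ratios $\phi_i/\phi_{i+1}$ lie in $[\rho-o(1),4\Delta^2]$, and they equal $\rho+o(1)$ for $i<J$;
- $\sum_v\sqrt{\phi_o(v)}=o(\sqrt N)$, uniformly in $o$.

Regard $b,c,z,R$ as random variables under $\mathbb P$, with means $B,C,Z,\bar R$. In the limit, $c\ge1$ almost surely. Counting parent–child pairs in two ways gives, for every bounded function $f$,
$$\mathbb E\sum_{w\text{ child of }v}f(o,w)=\rho\,\mathbb E[cf].\tag{6}$$
Together with (4), this yields
$$B=\rho C,\qquad \bar R=\rho\,\mathbb E[c/z],\qquad\beta=1+B+Z+\bar R.\tag{7}$$

Put $\tau=Z/\mathbb E\sqrt c$, and define
$$\sigma^2=\mathbb E(c-1)^2,\qquad\Gamma=\frac{\rho}{\tau^2}\,\mathbb E\frac{(z-\tau\sqrt c)^2}{z},\qquad S=\mu\sigma^2+\frac{\operatorname{Var}b}{\mu}+\Gamma .$$
Expanding the square in $\Gamma$ shows that
$$\bar R=\rho(\mathbb E\sqrt c)^2/Z+\Gamma.\tag{8}$$

### 4.3 The two ends of the spectrum

**Lemma 5** One has $B=d+O(\mu)$, $\rho=d+O(\mu)$, $Z=\mu+O(\sqrt\mu)$, $\bar R=O(\mu)$ and $\operatorname{Var}R=O(\mu^2S)$. Moreover, for an absolute constant $\kappa\in(0,1]$,
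$$s\ge\Psi_{B+Z}(Z)+\kappa S.\tag{9}$$

**Proof** Let $x_o=\sqrt{\phi_o}$ and $X=(Lx_o)(v)/x_o(v)$. The variable $X$ is bounded. In the limit,
$$X=(1-\rho^{-1/2})(b-\sqrt\rho\,c),\qquad \mathbb EX=(\sqrt B-\sqrt C)^2 .$$
The component of $x_o$ along $\mathbf 1$ has norm $o(1)$, and $(L-\alpha I)(\beta I-L)$ is positive semidefinite on $\mathbf 1^\perp$. Therefore $\mathbb E[(X-\alpha)(\beta-X)]\ge0$, which is equivalent to
$$\operatorname{Var}X\le(\mathbb EX-\alpha)(\beta-\mathbb EX).$$
Since $\beta-\alpha\le4\mu$,
$$\alpha\le(\sqrt B-\sqrt C)^2-\frac{\operatorname{Var}X}{4\mu}.\tag{10}$$

Alternating the signs of $x_o$ from layer to layer gives $\beta\ge(\sqrt B+\sqrt C)^2$. Thus $\alpha\le B\le\beta$ and $4\sqrt{BC}\le4\mu$. It follows that $B=d+O(\mu)$, $C=1+O(1/\mu)$ and $\rho=d+O(\mu)$. By (7), $\bar R=O(\mu)$.

Subtract (10) from the last identity of (7), and use (8):
$$s\ge Z+\frac{\rho(\mathbb E\sqrt c)^2}{Z}+2\sqrt{BC}-(C-1)+\Gamma+\frac{\operatorname{Var}X}{4\mu}.\tag{11}$$
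In particular $Z+\rho/Z\le2\sqrt\rho+O(1)$. So both $Z$ and $\rho/Z$ equal $\mu+O(\sqrt\mu)$.

Now substitute into (11) the relations
$$\rho(\mathbb E\sqrt c)^2\ge B-\rho\,\mathbb E(\sqrt c-1)^2,\qquad2\sqrt{BC}=2\sqrt B+(\mu+O(1))(C-1).$$
For integers $c\ge1$ one has $(c-1)-(\sqrt c-1)^2=2(\sqrt c-1)$ and $(\sqrt c-1)^2\le c-1\le(c-1)^2$. Also $Z+B/Z+2\sqrt B=\Psi_{B+Z}(Z)$. Hence
$$s\ge\Psi_{B+Z}(Z)+\Gamma+U-O(\sqrt\mu\,\sigma^2),\qquad U=\frac{\operatorname{Var}X}{4\mu}+2\mu\,\mathbb E(\sqrt c-1).\tag{12}$$

If $c<20$, then $(c-1)^2=O(\sqrt c-1)$. If $c\ge20$, then
$$\mathbb EX-X\ge\alpha-\beta+(\sqrt\rho-1)c\ge\mu c/2 .$$
So $\mu\sigma^2=O(U)$. Next, $\operatorname{Var}b=O(\operatorname{Var}X+\rho\sigma^2)=O(\mu U)$. For large $\mu$ the error term in (12) is therefore at most $U/2$, and (9) follows.

Finally, $z\le\beta$ gives $\mathbb E(z-\tau\sqrt c)^2=O(\mu^2\Gamma)$, so $\operatorname{Var}z=O(\mu^2\Gamma+\mu^2\sigma^2)$. Since $R=\beta-1-b-z$, it follows that $\operatorname{Var}R=O(\mu^2S)$. $\Box$

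### 4.4 The role of the average degree

It remains to compare $B+Z$ with $d$. Write $\langle\cdot\rangle$ for the uniform average over nodes, and let $y(v)=\sum_o\phi_o(v)$. Then $\langle y\rangle=1$, and $y/N$ is the distribution of $v$ under $\mathbb P$. The next lemma shows that this distribution is nearly uniform.

**Lemma 6** Put $V=\langle(y-1)^2\rangle$ and $\mathcal E=\frac1N\sum_{uv\in E(H)}(y(u)-y(v))^2$. Then $V=O(S/\mu)$ and $\mathcal E=O(\mu S)$.

**Proof** Let $Y=(L\phi_o)(v)/\phi_o(v)$, so that $(Ly)(v)=y(v)\,\mathbb E[Y\mid v]$. The variable $Y$ is bounded, and in the limit it equals $(1-1/\rho)(b-\rho c)$. Its mean is zero, so
$$\mathbb EY^2\le2\operatorname{Var}b+2\rho^2\sigma^2=O(\mu^3S).$$

Every node $v\ne o$ has a parent, so $Y\le b+1-\rho+o(1)\le O(\mu)$ at every such pair. Also $(L\phi_o)(o)\le\Delta\phi_0=o(1)$. Hence $Ly\le O(\mu)y+o(1)$ at every node.

Where $y>2$, this gives
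$$(y-1)Ly\le O(\mu)(y-1)^2\le\tfrac\alpha2(y-1)^2 .$$
Where $y\le2$, the arithmetic–geometric mean inequality gives
$$(y-1)Ly\le\tfrac\alpha2(y-1)^2+\tfrac1\alpha\,y\,\mathbb E[Y^2\mid v].$$
Averaging,
$$\alpha V\le\mathcal E=\langle(y-1)Ly\rangle\le\tfrac\alpha2V+\tfrac1\alpha\mathbb EY^2,$$
and both claims follow. $\Box$

For an ordered pair $(u,v)$ of adjacent nodes, define
$$a(u,v)=\sum_o\phi_o(v),\qquad e(u,v)=\sum_o\big(\phi_o(u)-\rho\,\phi_o(v)\big),$$
where both sums run over the roots for which $u$ is a parent of $v$. The properties of the weights give $\sum_{(u,v)}|e(u,v)|=o(N)$. Roots equidistant from $u$ and $v$ cancel in $y(u)-y(v)$, so
$$y(u)-y(v)=(\rho-1)\big(a(u,v)-a(v,u)\big)+e(u,v)-e(v,u).\tag{13}$$

Thus $a$ is nearly symmetric, which will allow Lemma 4(ii) to be averaged. Edges with very small weight need separate treatment. Let $\theta=1/100$, and call an edge $uv$ *idle* if both $a(u,v)$ and $a(v,u)$ are less than $\theta/\rho$. Let $\iota N$ be the number of idle edges.

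Define a random variable $g$ as follows. It equals $g(o,u,v)$ if $v$ has a unique parent $u$, and it equals 0 otherwise. Put $\gamma=\langle\mathbb E[g\mid v]\rangle$.

**Lemma 7** $\iota\le\gamma+O(\mu S)$.

**Proof** Call $v$ *normal* if
$$y(v)\ge\tfrac12,\quad\mathbb P(c\ne1\mid v)\le\tfrac1{10},\quad\sum_u|a(u,v)-a(v,u)|\le\tfrac1{20},\quad\sum_u|e(v,u)|\le\theta .$$
By Markov's inequality, (13), the Cauchy–Schwarz inequality and Lemma 6, the fraction of nodes that are not normal is
$$O(V+\sigma^2+\mathcal E/\mu^2)=O(S/\mu).$$

Let $v$ be normal and let $vw$ be idle. Let $\nu(v,w)$ be the sum of $\phi_o(u)$ over all pairs $(o,u)$ for which both $v$ and $w$ are parents of $u$. Conditionally on $v$, the node $w$ is counted by $g$ unless one of the following events occurs.

- $c\neq1$. This has probability at most $0.1$.
- $w$ is a child of $v$. This has probability $(\rho a(v,w)+e(v,w))/y(v)\le0.04$.
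- $w$ is a parent of $v$. This has probability $a(w,v)/y(v)\le0.01$.
- A parent of $v$ is adjacent to $w$. This has probability at most $2\sum_ua(u,v)\le0.1+2\sum_ua(v,u)$, where $u$ runs over the common neighbors of $v$ and $w$.

If such a common neighbor $u$ is a child of $v$, then $w$ is either a child of $v$ or a parent of $u$. Hence
$$\sum_ua(v,u)\le\beta\,a(v,w)+\nu(v,w)\le0.02+\nu(v,w).$$
So $w$ is counted with conditional probability at least $\frac12-2\nu(v,w)$.

There are at least $(2\iota-O(\mu S))N$ ordered pairs $(v,w)$ with $v$ normal and $vw$ idle. Also $\frac1N\sum\nu(v,w)\le\mathbb E[c(c-1)]\le2\sigma^2$. Summing over these pairs gives $\gamma\ge\iota-O(\mu S)$. $\Box$

**Lemma 8** $B+Z\ge d+\gamma/(2\beta)-O(\sqrt\mu\,S)$.

**Proof** Let $\hat R(v)=\mathbb E[R\mid v]$. Let $p(u,v)$ be the conditional probability, given $v$, that $u$ is the unique parent of $v$. Lemma 4 gives
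$$\beta-d-\langle\hat R\rangle\ge\frac1N\sum_{(u,v)}p(u,v)\xi(u,v)+\frac\gamma\beta\ge\frac1N\sum_{(u,v)}\sqrt{p(u,v)p(v,u)}+\frac\gamma\beta.\tag{14}$$
For a nonnegative function $q$ on ordered adjacent pairs, put
$$D(q)=\frac1N\sum_{uv\in E(H)}\Big(\sqrt{q(u,v)}-\sqrt{q(v,u)}\Big)^2 .$$
The right side of (14) equals $\frac1N\sum p-D(p)+\gamma/\beta$. Splitting the nodes according to whether $y\ge\frac12$ shows that
$$\frac1N\sum p\ge1-2\sigma^2-4V=1-O(S/\mu).$$

Next, $a(u,v)\ge y(v)p(u,v)$, and the sum of the differences, divided by $N$, is $\mathbb E[c\,1_{c\ge2}]\le2\sigma^2$. So
$$\frac1N\sum(\sqrt p-\sqrt a)^2\le2V+4\sigma^2,$$
and therefore $D(p)\le3D(a)+O(S/\mu)$.

An idle edge contributes at most $\theta/\rho$ to $ND(a)$. Any other edge contributes at most $\min\{|t|,\rho t^2/\theta\}$, where $t=a(u,v)-a(v,u)$. By (13), $t=t_1+t_2$, where $t_1=(y(u)-y(v))/(\rho-1)$ and $\sum|t_2|=o(N)$. The minimum is at most $4\rho t_1^2/\theta+2|t_2|$. Lemmas 6 and 7 now give
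$$D(p)\le\frac{3\theta\iota}{\rho}+O(\mathcal E/\rho)+O(S/\mu)\le\frac\gamma{2\beta}+O(S/\mu).$$
Thus (14) yields
$$\beta-d-\langle\hat R\rangle\ge1+\frac\gamma{2\beta}-O(S/\mu).\tag{15}$$

Finally, $\bar R-\langle\hat R\rangle=\langle(y-1)(\hat R-\bar R)\rangle$. By the Cauchy–Schwarz inequality and Lemmas 5 and 6, the nodes with $y\ge\frac12$ contribute at most
$$\sqrt{2V\operatorname{Var}R}=O(\sqrt\mu\,S).$$
Since $\hat R\ge0$, the other nodes contribute at most $4V\bar R=O(S)$. Insert these bounds into (15), and use $\beta-1-\bar R=B+Z$. $\Box$

### 4.5 The bound for the spread

**Theorem 2** There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ be real, and let $H$ run through graphs with $N\to\infty$ and average degree tending to $d$. Then:

(i) $\liminf s(H)\ge\min_{\mu/2\le z\le2\mu}\Psi_d(z)\ge4\sqrt d-2-O(d^{-1/2})$.

(ii) If $d=m(m+1)$ for a positive integer $m$, then $\liminf s(H)\ge2m+2\sqrt{m^2-1}$.

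**Proof** Both bounds are less than $4\mu$, so one may assume the setting of Section 4.2.

For $t$ between $d$ and $B+Z$, the derivative $\partial_t\Psi_t(Z)=1/Z+(t-Z)^{-1/2}$ lies in $[1/\mu,3/\mu]$. By Lemma 8, $d-B-Z\le O(\sqrt\mu\,S)$. Whichever sign $B+Z-d$ has, it follows that
$$\Psi_{B+Z}(Z)\ge\Psi_d(Z)+\frac{|B+Z-d|}{\mu}-O(S/\sqrt\mu).$$
For large $\mu$, the gain in (9) absorbs the last term, and
$$s\ge\Psi_d(Z)+2\Sigma,\qquad\Sigma=\frac{|B+Z-d|}{2\mu}+\frac{\kappa S}4.\tag{16}$$
Together with (2), this proves (i).

For (ii), let $\delta(x)$ be the distance from $x$ to the nearest integer. Since $b$ is integer-valued, $\operatorname{Var}b\ge\delta(B)/2$. Since $d$ is an integer,
$$\delta(Z)\le|B+Z-d|+2\mu S,$$
and so $\Sigma\ge\kappa\,\delta(Z)/(8\mu)$.

Put $\zeta=Z-m-1$. By (2), (3) and (16),
$$s-2m-2\sqrt{m^2-1}\ \ge\ \Sigma+\left[\frac{\zeta^2}{10\mu}+\frac{\kappa\,\delta(\zeta)}{8\mu}-O(\mu^{-2})|\zeta|\right].\tag{17}$$
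If $|\zeta|\le\frac12$, the second term in the bracket dominates the third. Otherwise the first term does. So, for large $\mu$, the bracket is nonnegative and vanishes only at $\zeta=0$. $\Box$

## 5 Networks with the best synchronizability

Let $r^*(N,d)$ be the largest eigenratio among all networks with $N$ nodes and $\binom N2-dN/2$ edges.

**Theorem 3** Let $d$ be a sufficiently large integer.

(i) As $N\to\infty$ through multiples of $n_0(d)$,
$$r^*(N,d)=1-\frac{4\sqrt d-2+O(d^{-1/2})+o(1)}{N}.$$

(ii) If $d=m(m+1)$, then as $N\to\infty$ through multiples of $m+2$,
$$r^*(N,d)=1-\frac{2m+2\sqrt{m^2-1}+o(1)}{N}.$$

**Proof** Combine (1) with Theorems 1 and 2. $\Box$

**Theorem 4** Let $d=m(m+1)\ge d_0$. Let $G$ run through networks with $N\to\infty$ such that $H=G^c$ has average degree tending to $d$ and
$$N(1-r(G))\to2m+2\sqrt{m^2-1}.$$
Then, for every fixed $\ell\ge4$, almost all nodes $v$ of $H$ have the following properties.

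(i) The neighbors of $v$ induce a disjoint union of $m$ complete graphs $K_{m+1}$. In particular, $d_v=d$.

(ii) The node $v$ lies on no induced cycle of length between $4$ and $\ell$.

**Proof** It suffices to argue along subsequences as in Section 4.2. By (17), $S=0$, $Z=m+1$ and $B=m^2-1$. Lemmas 5–8 then give
$$\operatorname{Var}R=V=\mathcal E=\gamma=\iota=0 .$$
By (7) and (8), $\bar R=m-1$ and $\beta=m^2+2m$. Since $V=0$, the distribution of $v$ under $\mathbb P$ is asymptotically uniform.

With probability $1-o(1)$, Lemma 4 gives
$$1/\beta\le\beta-d_v-R=d+1-d_v+o(1).$$
So almost all nodes have degree at most $d$. The degrees are bounded integers with average tending to $d$, so almost all of them equal $d$.

Call a pair $(o,v)$ *perfect* if $d_v=d$, $c=1$, $b=m^2-1$ and $g=0$. This holds with probability $1-o(1)$. By repeated use of (6), with probability $1-o(1)$ all descendants of $v$ within $\ell$ generations are perfect as well.

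Since $\iota=\mathcal E=0$, identity (13) shows that $a(u,v)\ge\theta/(2\rho)$ for almost all ordered adjacent pairs. Hence almost every pair $(u,v)$ is *good*, in the following sense: for some root, $u$ is the parent of $v$, and $v$ and its descendants within $\ell$ generations are perfect.

Call a walk *straight* if any two nodes two steps apart on it are distinct and nonadjacent. The children of a perfect node are exactly the straight continuations of the edge from its parent. So a good pair $(u,v)$ has two properties.

- The edge $uv$ lies in exactly $d-1-(m^2-1)=m$ triangles.
- Distinct straight walks of length at most $\ell+1$ that start with $u,v$ have distinct ends. Indeed, such walks pass from parent to child, and parents are unique.

As degrees are bounded, for almost every node $v$ all ordered adjacent pairs within distance 2 of $v$ are good. Fix such a node.

Suppose that an induced cycle of length between 4 and $\ell$ contains an edge $uv$. Going around it gives a straight walk $u,v,\dots,u,v$ with the same end as the walk $u,v$. This is impossible, which proves (ii).

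Suppose that neighbors $w_1,w_2,w_3$ of $v$ induce a path, in this order. Since $d>2m+2$, some neighbor $u$ of $w_1$ is neither equal nor adjacent to $v$ or $w_2$. Then $u,w_1,v,w_3$ and $u,w_1,w_2,w_3$ are straight walks with the same end, which is again impossible. So the neighbors of $v$ induce a disjoint union of cliques. Each edge at $v$ lies in $m$ triangles, so each of these cliques has $m+1$ nodes. This proves (i). $\Box$

**Remark 1** If $G^c$ is a $d$-regular Ramanujan graph, then $N(1-r(G))\ge4\sqrt{d-1}-o(1)$. For large $d$, this exceeds the optimal constant of Theorem 3 by $2+O(d^{-1/2})$.

**Remark 2** For the edge counts it covers, Theorem 4 confirms the degree homogeneity expected in [2, 5]. The optimal complementary graphs are far from having large girth, however, since almost every edge lies in about $\sqrt d$ triangles. This does not contradict the conjecture of [5], which concerns sparse networks themselves.

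**Remark 3** Some lower bound on $m$ is necessary in Theorem 2(ii). For $m=2$, a disjoint union of copies of $K_7$ has degree 6 and spread $7<4+2\sqrt3$. No numerical value of $d_0$ is computed here.

## 6 Conclusion

For nearly complete networks in which each node misses $d$ links on average, the optimal value of $N(1-r(G))$ has been found up to $O(d^{-1/2})$ for every large integer $d$, and exactly for large $d=m(m+1)$. Both results hold as $N\to\infty$ under a divisibility condition. In the exact case, optimality forces the complementary graph to be a tree of cliques around almost every node. The lower bound compares the graph with its layered bipartite subgraphs and needs no assumption on degrees or cycles. The exact constant for other values of $d$, and the least $m$ for which Theorem 3(ii) holds, remain open.
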